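# SHORT PROOFS OF THE LOCAL MINIMAX ERROR BOUNDS FOR RIDGE REGRESSION, ITS SCALE INVARIANT VERSIONS AND KERNEL MACHINES

Claude

*Autonomous unpublished manuscript*

A theorem of L. K. Jones concerns affine estimation of $f(0)$ under squared error loss, from values of $f$ observed in mean zero noise with a known positive definite covariance bound. The function has oscillation at most $2M$ on a ball of radius $r$ about $0$, and lies within $\kappa\|x\|^2$ of an affine function there. The theorem bounds the mean squared error for every $\kappa\ge0$. For $\kappa=0$ it identifies the minimax affine estimator as ridge regression with penalty $(r/M)^2$. We prove the whole theorem from two identities, each verified by inspection. One writes the bias on an affine function in terms of its values at two points. The other is the orthogonality relation of the Gauss–Markov theorem. No description of the feasible coefficient vectors, Lagrange multiplier or matrix inversion identity is needed. The same identities give Jones's theorems for functions of bounded range, for rectangular regions and for balls in reproducing kernel Hilbert space.

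CONTENTS

I. Introduction and Summary
II. Local Minimax Estimation with Context
III. The Case without Context
IV. Affine and Approximately Affine Functions
V. Kernel Machines
VI. Remarks

## I. Introduction and Summary

Suppose a function is to be estimated at one query point from finitely many noisy measurements. Jones [7] asks for the affine combination of the measurements with the least worst case mean squared error. He assumes that the function is near a simple model and obeys side information, called *context*, such as a bound on its range. His central result, Theorem II of [7], gives an error bound for approximately affine functions of bounded oscillation on a ball. For exactly affine functions it gives a minimax derivation of ridge regression and of its penalty parameter.

The proof has two substantial steps. The first describes all models compatible with the context and maximizes the bias over them. This step is redone for each region and each kind of context, and for a bounded range it takes a long case analysis. The second step recognizes the optimal weights as those of ridge regression, through a chain of matrix identities.

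Both steps can be avoided. If the weights sum to one, the bias on an affine model $g$ is a directional derivative of $g$, and so a multiple of a central difference $g(z)-g(-z)$. The context bounds $g$ at these two points, and nothing else about $g$ is needed. Lemma I is this observation, extended to arbitrary weights. For the second step, we show that the responses minus the ridge estimate form a vector orthogonal to the minimax weights. This is read off the normal equations without solving them (Lemma II).

Our theorems are numbered as in [7]. The main one, Theorem II, uses only Sections II-A and II-C. Theorems III–V follow from other choices of the two points, and the kernel Theorem VI follows from Lemma II. Theorem I is included for completeness. No result of [7] is used in any proof.

## II. Local Minimax Estimation with Context

### A. Statement of the Problem

Let $V\subset\mathbb R^d$ contain the query point $0$ and fixed predictors $x_1,\dots,x_k$, where $k\ge1$. We observe
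$$Y_j=f(x_j)+N_j,\qquad j=1,\dots,k.$$
The noise may have any distribution with mean zero and covariance at most $\sigma$ in the semidefinite order, where $\sigma$ is a known positive definite matrix. A function $\varepsilon\ge0$ with $\varepsilon(0)=0$ is given. We call $f$ *admissible* if it satisfies the context and $|f-g|\le\varepsilon$ on $V$ for some $g$ in the model family. The estimators of $f(0)$ are
$$F=w^*+w^tY,$$
and *minimax* always means minimax among these.

For given weights $w$ put
$$\beta(h)=\sum w_jh(x_j)-h(0),\qquad C=\beta(1)=\sum w_j-1,$$
$$s=\sum w_jx_j,\qquad \eta=\sum|w_j|\,\varepsilon(x_j).$$
Mean squared error is variance plus squared bias, so its worst case is
$$R=w^t\sigma w+\sup_{f\text{ admissible}}\,(w^*+\beta(f))^2 .$$
Each admissible class below is preserved by a reflection $f\mapsto2\mu-f$. Here $\mu$ is the midpoint of the prescribed range if there is one, and $\mu=0$ otherwise. The numbers $\beta(f-\mu)$ therefore form a set symmetric about zero, and
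$$R=w^t\sigma w+\big(|w^*+\mu C|+\Delta\big)^2,\qquad \Delta=\sup_{f\text{ admissible}}|\beta(f-\mu)|. \tag{1}$$
Thus the best constant is $w^*=-\mu C$. If all constant functions are admissible, then $R=\infty$ unless $C=0$.

### B. Review of Earlier Methods

**1. Describing the feasible models.** Jones [7] bounds $\Delta$ by solving the inequalities which the context imposes on the model coefficients, and optimizing over the solution set. Jones and Rybnikov [8] pursue this for polynomial models. The problem without context goes back to Sacks and Ylvisaker [14].

**2. Linear minimax theory.** The minimax property of ridge and spline estimators in exact models is older than [7]; see Kuks and Olman [11], Speckman [15] and Li [13]. Armstrong, Kolesár and Kwon [2] recover Li's result from the general theory of Ibragimov and Khas'minskii [6] and Donoho [3]. The shortest route we know to the exact case computes the worst bias by the Cauchy–Schwarz inequality and minimizes the resulting quadratic. It then matches the answer with the closed form of the regularized estimator, using a matrix identity or the representer theorem. For the kernel computations see [9, Section 3.4] and [16, Proposition 1]. Lemma II(b) replaces the matching step. This route does not by itself give the bounds for approximate models with context.

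**3. Rules based on point values.** Bounding a linear functional by writing it as a combination of point values is a classical device. It appears in Elfving's theorem on optimal design [4], and the central difference is familiar from Landau's inequality [12]. Closest in spirit is Foucart [5], who treats optimal recovery of bounded functions near a linear space by optimizing over signed measures. Our contribution is to observe that one explicit two point rule yields all the bounds in Theorems II–V of [7], with the same constants. We have not seen this elsewhere.

### C. Two Identities

**Lemma I.** Let $g$ be affine, and let $|f-g|\le\varepsilon$ and $|f-\mu|\le M$ on $V$. Suppose that $D\in\mathbb R$ and $o,z\in\mathbb R^d$ satisfy
$$D\ge|C|,\qquad Dz=s-Co,\qquad o\pm z\in V.$$
Then
$$|\beta(f-\mu)|\le D\big(M+\max_\pm\varepsilon(o\pm z)\big)+\eta .$$

*proof of Lemma I:* Subtracting $\mu$ from $f$ and $g$, we may take $\mu=0$. We have
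$$\beta(g)=\tfrac{D+C}2\,g(o+z)-\tfrac{D-C}2\,g(o-z), \tag{2}$$
since both sides equal $Cg(o)+\nabla g\cdot(s-Co)$. The two fractions are nonnegative with sum $D$, and $|g|\le M+\varepsilon$ on $V$. Finally $|\beta(f-g)|\le\eta$, because $\varepsilon(0)=0$. **QED.**

The next lemma is not new. It is Aitken's form of the Gauss–Markov theorem [1] for one parameter. The equations in (b) are of the type used for smoothing splines by Kimeldorf and Wahba [10].

**Lemma II.** Let $S$ be symmetric positive definite and $c\ne0$. Put $\nu=1/(c^tS^{-1}c)$ and $\hat w=\nu S^{-1}c$.

(a) The minimum of $w^tSw$ subject to $c^tw=1$ is $\nu$, attained only at $\hat w$.

(b) If $y=\theta c+Se$ with $c^te=0$, then $\hat w^ty=\theta$.

*proof of Lemma II:* We have $c^t\hat w=1$ and $S\hat w=\nu c$, so $\hat w^tSe=0$ whenever $c^te=0$. This gives (b). It also gives $(\hat w+e)^tS(\hat w+e)=\nu+e^tSe$, which is (a). **QED.**

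## III. The Case without Context

Here the argument is that of [7], and we claim no simplification. In this section only, we also allow indirect data $Y_j=\int\theta_jf+N_j$, with the $\theta_j$ supported in $V$ and all integrals assumed to exist. Then $\beta(h)=\int\theta_wh-h(0)$, where $\theta_w=\sum w_j\theta_j$, and (1) is unchanged.

**Theorem I.** Let the model family be the span of $h_0=1,h_1,\dots,h_q$, with no context. Then $R=\infty$ unless $\beta(h_i)=0$ for all $i$. Under these constraints $w^*=0$ is best, and it gives
$$R=w^t\sigma w+\Big(\int|\theta_w|\,\varepsilon\Big)^2 .$$
For regression with distinct predictors the integral is replaced by $\eta$.

*proof of Theorem I:* All multiples of $h_i$ are admissible, which forces the constraints. Under them $\beta(f)=\beta(f-g)$. This is largest for $f-g=\varepsilon\operatorname{sgn}\theta_w$, or in regression for $(f-g)(x_j)=\varepsilon(x_j)\operatorname{sgn}w_j$. Apply (1). **QED.**

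With repeated predictors, the weights at each repeated point are added before $\eta$ is formed. The same change extends Theorem VI to that case.

## IV. Affine and Approximately Affine Functions

In this section the model family consists of all affine functions, and $M>0$.

### A. Balls; Ridge Regression

Let $V$ be the closed ball of radius $r>0$ about $0$, and let $\varepsilon(x)=\kappa\|x\|^2$ with $\kappa\ge0$. Write $s=An$, where $A=\|s\|$ and $n$ is a unit vector. Put $\tau=\min\{r,\sqrt{M/\kappa}\}$, with $\tau=r$ if $\kappa=0$, and
$$\Lambda=\frac M\tau+\kappa\tau=\begin{cases}M/r+\kappa r,&\kappa r^2\le M,\\ 2\sqrt{\kappa M},&\kappa r^2>M.\end{cases}$$
Let $X$ be the design matrix with rows $(1,x_j^t)$, let $\mathbf 1$ be the column of $k$ ones, and let $I_0=\operatorname{diag}(0,1,\dots,1)$.

**Theorem II.** Let the context be $|f(x)-f(x')|\le2M$ for all $x,x'\in V$.

(a) If $C=0$ and $w^*=0$, then
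$$R\le w^t\sigma w+(\Lambda A+\eta)^2 .$$

(b) Let $\kappa=0$ and $\rho=(M/r)^2$. The unique minimax estimator has $w^*=0$, and its weights minimize $w^t\sigma w+\rho A^2$ subject to $C=0$. With $S=\rho XX^t+\sigma$ and $\nu=1/(\mathbf 1^tS^{-1}\mathbf 1)$, these weights are $\hat w=\nu S^{-1}\mathbf 1$, and the minimax value is $\nu-\rho$.

(c) The estimator in (b) is the constant term $a_0$ of the ridge regression
$$a=(X^t\sigma^{-1}X+\rho^{-1}I_0)^{-1}X^t\sigma^{-1}Y .$$

*proof of Theorem II:* (a) An admissible $f$ stays within $M$ of some constant, and subtracting a constant does not change $\beta(f)$ when $C=0$. Lemma I with $o=0$, $z=\tau n$ and $D=A/\tau$ gives
$$|\beta(f)|\le\frac A\tau(M+\kappa\tau^2)+\eta=\Lambda A+\eta .$$

(b) Constants are admissible, so we must have $C=0$. The bound just proved is now $MA/r$, and $f(x)=Mn\cdot x/r$ attains it. By (1) we must take $w^*=0$. Since $\|X^tw\|^2=1+A^2$,
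$$R=w^t\sigma w+\rho A^2=w^tSw-\rho .$$
Apply Lemma II(a) with $c=\mathbf 1$.

(c) The inverse exists because $I_0b=0$ and $Xb=0$ together force $b=0$. Put $e=\sigma^{-1}(Y-Xa)$. The equation defining $a$ says that $\rho X^te=I_0a$, and its first coordinate is $\mathbf 1^te=0$. Also
$$Se=XI_0a+(Y-Xa)=Y-a_0\mathbf 1 .$$
Lemma II(b) gives $\hat w^tY=a_0$. **QED.**

Next suppose that $f$ takes values in a known interval $[v,y]$, and write $\mu=(v+y)/2$ and $M=(y-v)/2$. The weights no longer need to sum to one.

**Theorem III.** Let the context be $|f-\mu|\le M$ on $V$. For any $w$, with $w^*=-\mu C$,
$$R\le w^t\sigma w+(U+\eta)^2,\qquad U=\begin{cases}\Lambda A,&|C|\le A/\tau,\\ M|C|+\kappa A^2/|C|,&|C|>A/\tau.\end{cases}$$
If $\kappa=0$, equality holds and $U=M\max\{|C|,A/r\}$. The minimax estimator is then found by minimizing $w^t\sigma w+U^2$ and setting $w^*=-\mu C$.

*proof of Theorem III:* Use Lemma I with $o=0$. In the first case take $D=A/\tau$ and $z=\tau n$. In the second take $D=|C|$ and $z=s/|C|$, which has length less than $\tau\le r$. For $\kappa=0$, the choices $f-\mu=M$ and $f-\mu=Mn\cdot x/r$ give $\beta(f-\mu)=MC$ and $MA/r$, so $\Delta=U$. Apply (1). **QED.**

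### B. Rectangular Regions; the Scale Invariant Versions

Let $V=\prod_i[m_i,m_i+r_i]$ with all $r_i>0$, and suppose that $\varepsilon\le\bar\varepsilon<\infty$ on $V$. Let $o$ be the center of $V$, and put
$$p=s-Co,\qquad D=\max\Big\{|C|,\ \max_i\frac{2|p_i|}{r_i}\Big\},\qquad L=w^t\sigma w+\big((M+\bar\varepsilon)D+\eta\big)^2 .$$

**Theorem IV.** Let the context be $|f(x)-f(x')|\le2M$ on $V$. If $C=0$ and $w^*=0$, then $R\le L$, and here $D=2\max_i|s_i|/r_i$. If $\varepsilon=\bar\varepsilon=0$, equality holds, and the minimax estimator is found by minimizing $L$ subject to $C=0$ and setting $w^*=0$.

**Theorem V.** Let the context be $|f-\mu|\le M$ on $V$. For any $w$, with $w^*=-\mu C$, we have $R\le L$. If $\varepsilon=\bar\varepsilon=0$, equality holds, and the minimax estimator is found by minimizing $L$ and setting $w^*=-\mu C$.

*proof of Theorems IV and V:* Take $z=p/D$, or $z=0$ if $D=0$. Then $|z_i|\le r_i/2$, so $o\pm z\in V$, and Lemma I gives $\Delta\le(M+\bar\varepsilon)D+\eta$. (In Theorem IV a finite $R$ forces $C=0$, and we first subtract a constant from $f$, as in Theorem II.) The affine functions $M$ and $2M(x-o)_i/r_i$ are bounded by $M$ on $V$, and $\beta$ takes the values $MC$ and $2Mp_i/r_i$ on them. Hence $\Delta=MD$ when $\varepsilon=0$. Apply (1). **QED.**

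To recover the form of Theorem V in [7], put $A_i=(s_i-Cm_i)/r_i$, and let $A_{\min}$ and $A_{\max}$ be the least and greatest of $0,A_1,\dots,A_d$. Since $p_i/r_i=A_i-C/2$,
$$(M+\bar\varepsilon)D=(y-v+2\bar\varepsilon)\max\{|C/2-A_{\min}|,\ |C/2-A_{\max}|\}.$$

## V. Kernel Machines

Let $K$ be a symmetric positive semidefinite kernel on $V$ with $K(0,0)>0$, and let $H$ be its reproducing kernel Hilbert space. Put $x_0=0$ and $w_0=-1$. A tilde marks a vector whose indices start at $0$. Let $\mathbf K=(K(x_i,x_j))_{i,j=0}^k$ and $u=(1,0,\dots,0)^t$, and let $\tilde\sigma$ be $\sigma$ bordered by a zeroth row and column of zeros. For $M>0$ put
$$S=\tilde\sigma+M^2\mathbf K,\qquad\mathcal L=1/(u^tS^{-1}u).$$
The matrix $S$ is positive definite: both summands are semidefinite, $\tilde\sigma$ annihilates only multiples of $u$, and $u^t\mathbf Ku>0$.

**Theorem VI.** Let the predictors be distinct and the model family be $\{g\in H:\|g\|_H\le M\}$, with no further context.

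(a) If $w^*=0$, then
$$R=w^t\sigma w+\big(M(\tilde w^t\mathbf K\tilde w)^{1/2}+\eta\big)^2\ge\mathcal L .$$

(b) If $\varepsilon=0$, the unique minimax estimator has $w^*=0$ and $\tilde w=-\mathcal LS^{-1}u$, and the minimax value is $\mathcal L$.

(c) The estimator in (b) equals $\hat g(0)$, where $\hat g$ minimizes over $H$ the Tikhonov functional
$$k^{-1}(Y-\mathbf g)^t\sigma^{-1}(Y-\mathbf g)+\gamma\|g\|_H^2,\qquad\gamma=k^{-1}M^{-2},$$
and $\mathbf g=(g(x_1),\dots,g(x_k))^t$.

*proof of Theorem VI:* For $g\in H$, the number $\beta(g)$ is the inner product of $g$ with $\sum_{j=0}^kw_jK(x_j,\cdot)$. Its maximum over the model family is therefore $M(\tilde w^t\mathbf K\tilde w)^{1/2}$. The remainder $f-g$ can be chosen independently of $g$, and its largest contribution is $\eta$. Now (1) gives the formula in (a) and shows that $w^*=0$ is best. The formula is at least $\tilde w^tS\tilde w$, with equality if $\varepsilon=0$. Lemma II(a) with $c=-u$ completes (a) and (b).

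The Tikhonov functional is a continuous, strictly convex, coercive quadratic, so it has a unique minimizer $\hat g$. The vanishing of its gradient says that
$$\hat g=M^2\sum_{j=1}^ke_jK(x_j,\cdot),\qquad e=\sigma^{-1}(Y-\hat{\mathbf g}).$$
Put $e_0=0$ and evaluate at $x_0,\dots,x_k$. This gives $S\tilde e=(\hat g(0),Y_1,\dots,Y_k)^t$, that is,
$$(0,Y_1,\dots,Y_k)^t=\hat g(0)\,c+S\tilde e,\qquad c^t\tilde e=0 .$$
Lemma II(b) gives (c). **QED.**

## VI. Remarks

The saving is largest in Theorems II–V, where the single identity (2) replaces four separate analyses of coefficient sets. In Theorem II the identification with ridge regression also shrinks to one displayed line. The saving in Theorem VI is smaller, since short proofs of its ingredients were already available [9], [16].

For nonzero $\varepsilon$, Theorems II–V give upper bounds only, as they do in [7], and we do not claim that minimizing these bounds is exactly minimax. In Theorems IV and V the proof gives slightly more than was stated, since $\bar\varepsilon$ may be replaced by the larger of the two values $\varepsilon(o\pm z)$.

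We have not treated Theorems VII and VIII of [7], which concern class probabilities and quadratic models, or its qualitative comparisons with other estimators.
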